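# A Short Convergence Proof for Fair Federated Learning via Function Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Rychener, Kuhn and Hu (2025) for federated averaging with a global Maximum Mean Discrepancy (MMD) fairness regularizer. We write each communication round as one unbiased stochastic gradient step at the server iterate plus a remainder. This reduces the proof to three short estimates, with no drift recursion, no virtual iterates and no gradient dissimilarity argument. The proof covers partial participation and any number of local steps and shared predictions, and it gives explicit constants. As in the original proof, the rate requires a stepsize tuned to the horizon, and its constant may depend on the number of local steps. The printed statement leaves these two qualifications implicit, and we show that it is false without them.

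## 1 INTRODUCTION

Institutions that train a common model without pooling their data may want its predictions to be similarly distributed across demographic groups in the whole population. A regularizer that measures this kind of unfairness couples all clients, so federated averaging (FedAvg) does not apply directly. Rychener et al. (2025) resolve this by function tracking. In each round the server broadcasts a few predictions of the current model, from which every client builds a surrogate for the regularizer.

Their main result, Theorem 5.1, concerns $T$ rounds in which $S$ out of $K$ clients take $E$ local steps. For a Lipschitz continuous and smooth loss, kernel and model, it states that a randomly selected server iterate $\bar\theta$ satisfies

$$
\mathbb E\|\nabla F(\bar\theta)\|^2\le\mathcal O\left(\frac1{T+1}+\frac1{\sqrt{ES(T+1)}}+\frac1{E^{1/3}(T+1)^{2/3}}\right),\tag{1}
$$

where $F$ is the regularized objective.

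We give a short, self-contained proof. Before taking any expectation, we replace every exact local gradient by its value at the server iterate. What results is an unbiased minibatch gradient, and the replacement error is small because the clients have not moved far. A deterministic inequality combines these two facts, regardless of how the error and the noise are correlated.

The statement (1) needs some care. It is printed for all sufficiently small stepsizes, but its original proof selects the stepsize as a function of $T$ and yields a constant that depends on $E$ and $S$. That proof also tacitly takes $F$ to be bounded below and the clients to be equally weighted. We prove (1) in the same sense, and we show by examples that the unqualified statement fails.

Our contributions are (1) a short proof of the rate, together with a bound for every admissible stepsize, (2) conditions under which the constant is independent of $E$ and $S$, with counterexamples in the general case, and (3) an extension to the abstract convergence theorem in the appendix of Rychener et al. (2025).

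**Notation.** A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz, and $\partial_1$ denotes the derivative in the first argument. We write $\mathbb E^t$ for the expectation given the history before round $t$, and $\|Z\|_{L^2}=(\mathbb E^t\|Z\|^2)^{1/2}$.

## 2 RELATED WORK

**Federated Averaging.** FedAvg is due to McMahan et al. (2017). The only earlier proof of (1) that we know is the original one, which adapts Karimireddy et al. (2020). It unrolls a recursion for the client drift, inserts the result into separate estimates of the first- and second-order terms, absorbs the resulting gradient terms, and invokes a stepsize lemma.

For fixed local objectives, Jhunjhunwala et al. (2022, Theorem 1) obtain a bound of the same shape as (3) below. Wang et al. (2026) treat partial participation under weaker noise and heterogeneity assumptions. They measure the sampling error along virtual local trajectories and then relate it back to the drift. Our proof has no such step, because it measures the sampling error at the server iterate.

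The shortest related argument we know is that of Yu et al. (2019). Like them and Stich (2019), we control the drift by summing bounded gradients. Their proof follows a virtual average of the local iterates. It requires full participation, a unit server stepsize, and local gradients that average to $\nabla F$ everywhere, so it does not give (1).

**Gradient Methods with Errors.** Viewing a cycle of small steps as one gradient step with an error is classical for incremental methods (Bertsekas and Tsitsiklis, 2000). Huo et al. (2020) view FedAvg as a biased gradient method, and Yuan et al. (2026) split a federated update into gradient, bias and noise under full participation. Our inequality (10) is a pathwise variant of the descent lemma of Ajalloeian and Stich (2020), whose bias is a deterministic function of the iterate. The random output follows Ghadimi and Lan (2013), and the stepsize rule is the standard one found in Karimireddy et al. (2020, Lemma 2). None of these ingredients is new. The simplification comes from splitting the update first, so that the drift never enters the calculations for client sampling or function tracking.

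## 3 THE MMD-FAIR LEARNING PROBLEM

Client $k$ holds a distribution $\mathbb P_k$ of features $X$, targets $Y$ and protected attributes $A\in\{0,1\}$. The global distribution is $\mathbb P=\sum_{k=1}^K\nu_k\mathbb P_k$. As in the original proof, we take $\nu_k=1/K$. Appendix A.2 treats other weights.

Define the signed weights

$$
s(0)=1/\mathbb P[A=0],\qquad s(1)=-1/\mathbb P[A=1].
$$

Integrating against $s(a)\,d\mathbb P$ gives the difference of the two group means, and $\int|s(a)|\,d\mathbb P=2$. Given a model $h_\theta$ with $\theta\in\mathbb R^d$, a loss $L$, a symmetric positive semidefinite kernel $\kappa$ and a weight $\lambda\ge0$, the objective is

$$
F(\theta)=\int L(h_\theta(x),y)\,d\mathbb P+\lambda\iint s(a)s(a')\,\kappa(h_\theta(x),h_\theta(x'))\,d\mathbb P\,d\mathbb P .
$$

The double integral is the squared MMD between the prediction distributions of the two groups.

**Assumption 3.1 (Regularity).** For some $\Lambda>0$, the functions $L(\cdot,y)$, $\kappa$ and, almost surely, $\theta\mapsto h_\theta(X)$ are $\Lambda$-Lipschitz and $\Lambda$-smooth. The initial point satisfies $F(\theta^1)-\inf F\le\Delta$ for some finite $\Delta>0$.

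Such a $\Delta$ exists whenever $L\ge0$. The condition cannot be dropped, since $L(z,y)=z$, $h_\theta\equiv\theta$ and $\lambda=0$ give $\nabla F\equiv1$.

## 4 THE ALGORITHM

We restate the method of Rychener et al. (2025) in this notation.

**Algorithm 1 (MMD-Fair FedAvg).** For $t=1,\dots,T$:

1. For $a\in\{0,1\}$, draw a list $\mathcal Y_a^t$ of fixed length at least $m\ge1$ from the law of $h_{\theta^t}(X)$ given $A=a$. Define
$$
\begin{aligned}
C^t(z)&=\frac1{|\mathcal Y_0^t|}\sum_{y\in\mathcal Y_0^t}\kappa(z,y)-\frac1{|\mathcal Y_1^t|}\sum_{y\in\mathcal Y_1^t}\kappa(z,y),\\
\phi_k^t(\theta)&=\int\big[L(h_\theta(x),y)+2\lambda s(a)\,C^t(h_\theta(x))\big]\,d\mathbb P_k .
\end{aligned}
$$
2. Draw a set $\mathcal S$ of $S$ clients.
3. Each $k\in\mathcal S$ starts at $\theta_{1,k}^t=\theta^t$ and sets $\theta_{i+1,k}^t=\theta_{i,k}^t-\eta_l g_{i,k}^t$ for $i=1,\dots,E$, where $g_{i,k}^t=\nabla\phi_k^t(\theta_{i,k}^t)+\xi_{i,k}^t$.
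4. The server sets $\theta^{t+1}=\theta^t+\frac{\eta_g}S\sum_{k\in\mathcal S}(\theta_{E+1,k}^t-\theta^t)$.

The next assumption spells out the usual sampling model.

**Assumption 4.1 (Sampling).** Given the history, the predictions are independent, and $\mathcal S$ is uniform and independent of them. Given also the predictions, $\mathcal S$ and the preceding errors (listed client by client), each error $\xi_{i,k}^t$ has mean zero and second moment at most $\sigma^2$.

Set $q=\frac{K-S}{S(K-1)}\le1$, with $q=0$ if $K=1$. For fixed vectors $v_k$ with mean $\bar v$, the sample mean $v_{\mathcal S}=\frac1S\sum_{k\in\mathcal S}v_k$ obeys the textbook formulas

$$
\mathbb E\,v_{\mathcal S}=\bar v,\qquad\mathbb E\|v_{\mathcal S}-\bar v\|^2=\frac qK\sum_k\|v_k-\bar v\|^2\le\frac qK\sum_k\|v_k\|^2.\tag{2}
$$

The variance formula follows by expanding the square and using $\sum_k(v_k-\bar v)=0$.

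The MMD enters the analysis only through the following lemma. Its unbiasedness claim is Lemma 4.1 of Rychener et al. (2025), which we reprove. Put

$$
\alpha=\max_k\int|s(a)|\,d\mathbb P_k,\quad G=(1+4\lambda\alpha)\Lambda^2,\quad\beta=(1+2\Lambda)G,\quad\omega^2=\frac{32\lambda^2\Lambda^4}m .
$$

**Lemma 4.2 (Properties of the Surrogates).** Under Assumptions 3.1 and 4.1:

(i) $F$ and all $\phi_k^t$ are $G$-Lipschitz and $\beta$-smooth.

(ii) Given the history, $\sum_k\nu_k\nabla\phi_k^t(\theta^t)$ has mean $\nabla F(\theta^t)$ and variance at most $\omega^2$.

## 5 ANALYSIS OF ALGORITHM 1

### 5.1 Convergence Analysis

Write $\eta=E\eta_l\eta_g$ for the effective stepsize. We measure noise and drift by

$$
V=\frac{\sigma^2}{ES}+qG^2+\omega^2,\qquad H=\frac1{\eta_g}\Big(G+\frac\sigma{\sqrt E}\Big).
$$

**Theorem 5.1 (Convergence of Algorithm 1).** Let Assumptions 3.1 and 4.1 hold, set $\bar\eta=1/(2\beta)$, and let $\bar\theta=\theta^t$ with probability $w_t=1/T$. For all $E\in\mathbb N$, $\eta_l>0$ and $\eta_g\ge1$ with $\eta\le\bar\eta$,

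$$
\mathbb E\|\nabla F(\bar\theta)\|^2\le\frac{2\Delta}{\eta T}+2\beta\eta V+\beta^2\eta^2H^2.\tag{3}
$$

For any $E$ and $\eta_g\ge1$, choose $\eta_l$ so that

$$
\eta=\min\left\{\bar\eta,\ \Big(\frac\Delta{\beta VT}\Big)^{1/2},\ \Big(\frac\Delta{\beta^2H^2T}\Big)^{1/3}\right\},\tag{4}
$$

where $\Delta/0=\infty$. Then

$$
\mathbb E\|\nabla F(\bar\theta)\|^2\le\frac{4\beta\Delta}T+\frac{4M_1\sqrt{\beta\Delta}}{\sqrt{EST}}+\frac{3(\beta\Delta M_2)^{2/3}}{E^{1/3}T^{2/3}},\tag{5}
$$

where $M_1^2=\sigma^2+ES(qG^2+\omega^2)$ and $M_2=(\sigma+\sqrt E\,G)/\eta_g$.

As $1/T\le2/(T+1)$, the bound (5) is the rate (1). It holds for every $E$, $S$ and $\eta_g\ge1$, even with a single shared prediction per group.

The proof, given in Appendix B.2, writes a round as $\theta^{t+1}=\theta^t-\eta(\nabla F(\theta^t)+r+n)$. The remainder satisfies $\|r\|_{L^2}\le\beta\eta H$, and the noise $n$ is centered with variance at most $V$. One application of smoothness then gives (3).

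### 5.2 Dependence on the Hyperparameters

Client sampling and function tracking contribute variances that do not decrease with $E$. The same terms appear in the bound from which Rychener et al. (2025, Theorem B.3) deduce (1). They are harmless in the following regime.

**Corollary 5.2 (Uniform Constants).** Suppose that $1-S/K\le1/E$, $m\ge ES$ and $\eta_g\ge\sqrt E$. Then $M_1^2\le\sigma^2+3G^2$ and $M_2\le\sigma+G$. Hence, under (4), the constant in (1) depends only on $\beta$, $\Delta$, $\sigma$ and $G$.

In general, no proof can remove the tuning of the stepsize or the dependence of the constant on $E$.

**Proposition 5.3 (Impossibility of Stronger Readings).** There are two instances satisfying Assumptions 3.1 and 4.1 with $\sigma=0$, one with $K=2$, $S=1$ and one with $K=S=m=1$, on which the following hold for $\eta\le1$ and arbitrary probabilities $w_t$.

(i) For fixed $E$, $\eta_l$ and $\eta_g$, the quantity $\mathbb E\|\nabla F(\bar\theta)\|^2$ does not tend to zero as $T\to\infty$.

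(ii) No choice of stepsizes makes (1) hold with a constant independent of $E$.

## 6 CONCLUSIONS

The convergence of MMD-fair FedAvg rests on two properties of its surrogates: they are Lipschitz and smooth, and their average gradient is unbiased at the server iterate. Evaluating all exact gradients at that point first reduces the analysis to that of a perturbed stochastic gradient step. The proof uses only Assumption 4.1, Lemma 4.2 and the lower bound on $F$, so it applies to any other regularizer with such surrogates.

# Appendix

## A Auxiliary Results

Theorem 5.1 does not depend on this section.

### A.1 Surrogates with Unbounded Gradients

Rychener et al. (2025) derive (1) from their Theorem B.3, which replaces Lipschitz continuity by a dissimilarity condition. Our argument covers that setting too.

**Theorem A.1 (General Function Tracking).** Let $F$ be $\beta$-smooth with $F(\theta^1)-\inf F\le\Delta$. Run Algorithm 1 with arbitrary random $\beta$-smooth surrogates $\phi_k^t$, which take the place of the predictions in the conditions on $\mathcal S$ and $\xi_{i,k}^t$. Suppose that they satisfy the conclusion of Lemma 4.2(ii) for some $\omega$ and that, for some $G\ge0$ and $B\ge1$,

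$$
\frac1K\sum_k\|\nabla\phi_k^t(\theta^t)\|^2\le G^2+B^2\Big\|\frac1K\sum_k\nabla\phi_k^t(\theta^t)\Big\|^2 .
$$

Put $G_*^2=G^2+B^2\omega^2$ and redefine

$$
\bar\eta=\frac1{8\beta B^2},\qquad V=\frac{\sigma^2}{ES}+qG_*^2+\omega^2,\qquad H^2=\frac8{\eta_g^2}\Big(G_*^2+\frac{\sigma^2}E\Big).
$$

For $\eta_g\ge1$ and $\eta\le\bar\eta$, inequality (3) holds with its right-hand side doubled. The stepsize (4) gives

$$
\mathbb E\|\nabla F(\bar\theta)\|^2\le\frac{32\beta B^2\Delta}T+8\sqrt{\frac{\beta\Delta V}T}+6\Big(\frac{\beta\Delta H}T\Big)^{2/3}.
$$

This recovers their Theorem B.3, with the stepsize tuned as in its proof, up to three apparent misprints there. That statement has $\|\nabla F(\theta^0)\|^2$ where telescoping produces $\Delta$. It has $\sigma^2/(EK)$ although only $ES$ errors are averaged. Finally, its middle term has $\beta$ where its proof gives $\sqrt\beta$.

### A.2 Unequal Client Weights

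With unequal weights, uniform sampling and unweighted averaging target the wrong objective. Take the first instance in the proof of Proposition 5.3, now with $S=2$ and $\theta^1=0$. All server iterates equal $0$, whereas $F'(0)=\nu_2-\nu_1$.

The usual remedy is for client $k$ to multiply its stochastic gradients by $K\nu_k$. Lemma 4.2 is proved below for arbitrary weights, and the uniform average of the functions $K\nu_k\phi_k^t$ is $\sum_k\nu_k\phi_k^t$. The proof of Theorem 5.1 therefore applies unchanged, with $G$, $\beta$ and $\sigma$ multiplied by $\max_kK\nu_k$.

## B Proofs

### B.1 Proofs of Section 4

*Proof of Lemma 4.2.* Let $c_\theta(z)=\int s(a')\,\partial_1\kappa(z,h_\theta(x'))\,d\mathbb P$, let $\hat c$ be the derivative of $C^t$, and abbreviate $h=h_\theta(x)$. All derivatives are bounded, so we may differentiate under the integrals. By the symmetry of $\kappa$,

$$
\begin{aligned}
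\nabla F(\theta)&=\int\big[\partial_1L(h,y)+2\lambda s(a)\,c_\theta(h)\big]\nabla_\theta h\,d\mathbb P,\\
\nabla\phi_k^t(\theta)&=\int\big[\partial_1L(h,y)+2\lambda s(a)\,\hat c(h)\big]\nabla_\theta h\,d\mathbb P_k .
\end{aligned}\tag{6}
$$

As functions of $\theta$, both $c_\theta(h)$ and $\hat c(h)$ are bounded by $2\Lambda$ and are $4\Lambda^2$-Lipschitz. Each bracket is thus bounded by $b=\Lambda(1+4\lambda|s(a)|)$ and is $2\Lambda b$-Lipschitz. Hence each integrand is bounded by $\Lambda b$ and is $(1+2\Lambda)\Lambda b$-Lipschitz. The integral of $\Lambda b$ is at most $G$ under every $\mathbb P_k$, and therefore under $\mathbb P$. This proves (i).

By (6), at $\theta=\theta^t$,

$$
\sum_k\nu_k\nabla\phi_k^t(\theta)-\nabla F(\theta)=2\lambda\int s(a)\,\big(\hat c(h)-c_\theta(h)\big)\nabla_\theta h\,d\mathbb P .
$$

For fixed $z$, the number $\hat c(z)$ is a difference of two independent sample means, with expectation $c_\theta(z)$ and variance at most $2\Lambda^2/m$. The right-hand side is therefore centered by Fubini's theorem. By Minkowski's inequality, its $L^2$ norm is at most $2\lambda\cdot2\cdot\Lambda\sqrt{2/m}\cdot\Lambda=\omega$. ∎

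### B.2 Proofs of Section 5

*Proof of Theorem 5.1.* Fix a round and drop the index $t$ from the iterates, surrogates and errors. Put $v_k=\nabla\phi_k(\theta)$, and let $\operatorname{avg}$ denote the average over the $ES$ pairs $(i,k)$ with $i\le E$ and $k\in\mathcal S$. The server update is

$$
\theta^{t+1}=\theta-\eta\operatorname{avg}g_{i,k}=\theta-\eta\big(\nabla F(\theta)+r+n\big),\tag{7}
$$

where

$$
r=\operatorname{avg}\big(\nabla\phi_k(\theta_{i,k})-v_k\big),\qquad n=\big(\bar v-\nabla F(\theta)\big)+\big(v_{\mathcal S}-\bar v\big)+\operatorname{avg}\xi_{i,k}.
$$

**Part 1: Remainder.** Condition on the predictions and on $\mathcal S$. The vector $(\theta-\theta_{i,k})/\eta_l$ is a sum of fewer than $E$ gradients of norm at most $G$ and fewer than $E$ orthogonal errors. Its root mean square is thus at most $EG+\sqrt E\sigma$. Smoothness of $\phi_k$ and the triangle inequality give

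$$
\|r\|_{L^2}\le\beta\eta_l\big(EG+\sqrt E\,\sigma\big)=\beta\eta H.\tag{8}
$$

**Part 2: Noise.** Reveal the predictions, then $\mathcal S$, then the errors. Each of the three summands of $n$ is centered given what was revealed before it, so they are orthogonal. By Lemma 4.2, formula (2) and Assumption 4.1,

$$
\mathbb E^tn=0,\qquad\mathbb E^t\|n\|^2\le\omega^2+qG^2+\frac{\sigma^2}{ES}=V.\tag{9}
$$

**Part 3: Descent.** Write $p=\nabla F(\theta)$. Since $\beta\eta\le\frac12$, we have $\frac{\beta\eta^2}2\|p+r+n\|^2\le\frac\eta2\|p+r\|^2+\beta\eta^2\|n\|^2$. For every outcome, (7) and the smoothness of $F$ therefore give

$$
\begin{aligned}
F(\theta^{t+1})-F(\theta)&\le-\eta\langle p,p+r+n\rangle+\tfrac\eta2\|p+r\|^2+\beta\eta^2\|n\|^2\\
&=-\tfrac\eta2\|p\|^2+\tfrac\eta2\|r\|^2-\eta\langle p,n\rangle+\beta\eta^2\|n\|^2 .
\end{aligned}\tag{10}
$$

Take expectations using (8) and (9), sum over $t$, and divide by $\eta T/2$. The left-hand sides telescope to $\mathbb EF(\theta^{T+1})-F(\theta^1)\ge-\Delta$, which proves (3).

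Under (4), $1/\eta$ is at most the sum of the reciprocals of the three candidates, and $\eta$ is at most each of them. Hence the right-hand side of (3) is at most

$$
\frac{2\Delta}{\bar\eta T}+4\sqrt{\frac{\beta\Delta V}T}+3\Big(\frac{\beta\Delta H}T\Big)^{2/3}.\tag{11}
$$

Substituting $V=M_1^2/(ES)$ and $H=M_2/\sqrt E$ gives (5). ∎

*Proof of Corollary 5.2.* We have $ESq\le2E(1-S/K)\le2$. Since $\alpha\ge2$, we also have $ES\omega^2\le32\lambda^2\Lambda^4\le G^2$. The bound on $M_2$ follows from $\eta_g\ge\sqrt E\ge1$. ∎

*Proof of Proposition 5.3.* Both instances have $\theta\in\mathbb R$, $\theta^1=1$ and exact local gradients. We show that in both, $F'(\theta)=\theta$ on $[-1,1]$ and

$$
\theta^{t+1}=(1-\gamma)\theta^t+\gamma Z_t,\tag{12}
$$

where the $Z_t$ are independent uniform signs and $\gamma\in(0,1]$ depends only on $E$, $\eta_l$ and $\eta_g$. All iterates of round $t$ will be convex combinations of $\theta^t$ and $Z_t$, so they stay in $[-1,1]$.

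*Client sampling.* Let $K=2$, $S=1$, $\lambda=0$ and $h_\theta\equiv\theta$. Let $Y=1$ at the first client and $Y=-1$ at the second, and let $A$ be a fair coin at both. Take the Huber loss, equal to $(z-y)^2/2$ for $|z-y|\le2$ and to $2|z-y|-2$ otherwise. Then $F(\theta)=(\theta^2+1)/2$ on $[-1,1]$. If $Z_t$ is the target of the sampled client, each local step multiplies $\theta-Z_t$ by $1-\eta_l$. This gives (12) with $\gamma=\eta_g(1-(1-\eta_l)^E)\in(0,\eta]$.

*Function tracking.* Let $K=S=1$, $L=0$ and $\lambda=1/2$, with one prediction per group. Let $X=(A,Z)$ for a fair coin $A$ and an independent uniform sign $Z$, and set $h_\theta(X)=(1-A)(\theta-Z)$. Take $\kappa(z,z')=\psi(z)\psi(z')$, where $\psi\in C^\infty$ has compact support and $\psi(z)=z$ on $[-2,2]$. The shared predictions are $\theta^t-Z_t$ and $0$. On $[-1,1]$ we thus have $F(\theta)=\theta^2/2$ and $\phi_1^t(\theta)=(\theta^t-Z_t)\theta$. This gives (12) with $\gamma=\eta$.

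By (12), $a_t=\mathbb E|F'(\theta^t)|^2$ satisfies $a_1=1$ and $a_{t+1}=(1-\gamma)^2a_t+\gamma^2$. Hence, for $t\le T$,

$$
a_t=(1-\gamma)^{2t-2}+\big(1-(1-\gamma)^{2t-2}\big)\frac\gamma{2-\gamma}\ge\max\Big\{\frac\gamma2,\ (1-\gamma)^{2T}\Big\}.
$$

The same lower bound holds for $\sum_tw_ta_t$, which proves (i).

For (ii), take $E=T$. A constant independent of $E$ in (1) would give $\sum_tw_ta_t\le c/T$ for some $c$ and all large $T$. The first lower bound forces $\gamma\le2c/T$. The second then gives $c/T\ge(1-2c/T)^{2T}$, which is impossible because the right-hand side tends to $e^{-4c}>0$. ∎

### B.3 Proofs of Appendix A

*Proof of Theorem A.1.* Relations (7) and (10) are unchanged, so only (8) and (9) need replacing. Let $\Gamma^2=G_*^2+B^2\|p\|^2$. The hypotheses give $\mathbb E^t\frac1K\sum_k\|v_k\|^2\le\Gamma^2$. Part 2 above then yields $\mathbb E^tn=0$ and $\mathbb E^t\|n\|^2\le V+B^2\|p\|^2$.

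For the remainder, we bound the drift in terms of itself, a device also used by Wang et al. (2020). Let $J$ be a uniform member of $\mathcal S$. It is uniform among all clients and independent of the surrogates, so $\|v_J\|_{L^2}\le\Gamma$. Put $e_i=\nabla\phi_J(\theta_{i,J})-v_J$ and $\rho=\max_{i\le E}\|e_i\|_{L^2}$. Smoothness gives

$$
\|e_i\|\le\beta\eta_l\Big\|\sum_{j<i}(v_J+e_j+\xi_{j,J})\Big\|.
$$

Thus $\rho$ is finite by induction on $i$, and $\rho\le\beta\eta_l(E\Gamma+E\rho+\sqrt E\sigma)$. Since $\beta\eta_lE\le\frac12$, it follows that $\rho\le2\beta\eta(\Gamma+\sigma/\sqrt E)/\eta_g$. By Jensen's inequality,

$$
\mathbb E^t\|r\|^2\le\rho^2\le\beta^2\eta^2H^2+8\beta^2\eta^2B^2\|p\|^2 .
$$

Inserting both bounds into (10) gives

$$
\big(1-8\beta^2\eta^2B^2-2\beta\eta B^2\big)\|p\|^2\le\frac2\eta\big(F(\theta^t)-\mathbb E^tF(\theta^{t+1})\big)+2\beta\eta V+\beta^2\eta^2H^2 .
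$$

The factor on the left is at least $1-\frac18-\frac14>\frac12$. Taking expectations and averaging over $t$ gives twice the bound (3), and the stepsize (4) gives twice the bound (11). ∎
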